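# How Far from Equilibrium Can Consistent Opponent Modelers Stay?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganzfried's FMAP algorithm learns the strategy of a static opponent from partially observed play. We ask how far from equilibrium two FMAP players can remain when they face each other in a zero-sum game. Let $\rho$ measure how much the players' own strategies change the information they receive. If a player's strategy only rescales that information, the worst-case limiting duality gap is exactly $(\sqrt\rho-1)/(\sqrt\rho+1)$ times the payoff range. The case $\rho=1$ contains Robinson's theorem on fictitious play. For general observability functions the worst case jumps to the entire payoff range for every $\rho>1$. A player can see 99% of all hands in full and still earn at most 0.01 in a game worth at least 0.99, although ignoring the remaining hands would restore convergence to equilibrium. A reweighted version of FMAP's convex program removes both failures.

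## 1 Introduction

An opponent modeling algorithm is consistent if it recovers the strategy of a static opponent in the limit. Once such an algorithm is widely used, it will also meet copies of itself, which are not static. In zero-sum normal-form games this does no lasting harm. The Dirichlet model of the opponent is then a vector of action counts, and best responding to it is fictitious play. By Robinson's theorem [2], the two models approach the set of Nash equilibria.

Ganzfried [1] extends the counting model to imperfect-information games. Consider a finite two-player zero-sum game with perfect recall. Write $x,y$ for the players' realization plans and $u(x,y)$ for the expected payoff of player 1, scaled to lie in $[0,1]$. When a hand ends at leaf $\ell$, player $i$ learns only a set of leaves $o_i(\ell)\ni\ell$. We assume that this *observability function* partitions the leaves, and that leaves in the same part share player $i$'s own action sequence.

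We give definitions for player 1; those for player 2 are symmetric. For an observation $o$, let $L_o(y)=\sum_{\ell\in o}p_\ell\,y_{r(\ell)}$, where $p_\ell>0$ is the chance probability of $\ell$ and $r(\ell)$ is the opponent's sequence. Under a pure strategy $s$, the probability of $o$ is $L_o(y)$ if $s$ allows $o$, and zero otherwise. Call this distribution $P_s(y)$. If $o$ has occurred $C_o(t)$ times in $t$ iterations, the FMAP model $\hat y_t$ is a realization plan maximizing

$$\sum_r(\alpha_r-1)\log y_r+\sum_o C_o(t)\log L_o(y),\tag{1}$$

where the prior parameters satisfy $\alpha_r\ge1$.

In *self-play*, each player plays a pure best response to his current FMAP model, with ties broken arbitrarily. We measure the outcome by the duality gap

$$\Gamma(x,y)=\max_{x'}u(x',y)-\min_{y'}u(x,y'),\qquad \Gamma_t=\Gamma(\hat x_t,\hat y_t).$$

The gap lies in $[0,1]$ and vanishes exactly at Nash equilibria.

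Unlike in fictitious play, what a player learns now depends on what he does. We determine how large a gap this dependence can sustain. Section 2 gives an upper bound when the dependence is only a rescaling. Section 3 shows that this bound is exact, and that no nontrivial bound holds for general observability functions. Section 4 gives a repair. Throughout, $|\cdot|$ is the $\ell_1$ norm.

## 2 The information ratio

**Definition 1.** Let $K_s(y,y')=D_{\mathrm{KL}}(P_s(y)\,\|\,P_s(y'))$. Let $\rho_1\in[1,\infty]$ be the least number with $K_s\le\rho_1K_{s'}$ for all pure strategies $s,s'$, and define $\rho_2$ likewise. The *information ratio* of the game is $\rho=\rho_1\rho_2$. The game is *identifying* if every map $P_s$ of either player is injective. It is *proportional* if, for each player, the functions $K_s$ are positive multiples of one another.

In an identifying game, any one strategy suffices to learn a static opponent, so lack of exploration plays no part in our results. Every game with $\rho=1$ is proportional. Put

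$$\tau(\rho)=\frac{\sqrt\rho-1}{\sqrt\rho+1}.$$

The first lemma isolates the limiting argument in the consistency proof of [1].

**Lemma 1.** Suppose $C_o(t)/t\to\nu_o$ for all $o$ along some sequence of iterations. Then every limit point $\hat y$ of the models along that sequence maximizes $Q(y)=\sum_{o:\nu_o>0}\nu_o\log L_o(y)$.

*Proof.* Compare the value of (1) at $\hat y_t$ with its value at a plan $y$ whose coordinates are all positive. Every logarithm in (1) is nonpositive, so at $\hat y_t$ we may delete the prior terms and the terms with $\nu_o=0$. Dividing by $t$ and taking limits gives $Q(\hat y)\ge Q(y)$. Such plans $y$ are dense, and $Q$ is continuous as a map into $[-\infty,0]$. ∎

The second lemma adds weights to the envelope argument for continuous-time fictitious play [3, 4]. Its last step is a known bound on total variation distance in terms of Hilbert's projective metric [5].

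**Lemma 2.** Let $(i_t,j_t)$ be plays of a matrix game $A$ with entries in $[0,1]$, and let $a_t\in[1,\rho_1]$ and $b_t\in[1,\rho_2]$. Put $X(t)=\sum_{l\le t}b_le_{i_l}$ and $Y(t)=\sum_{l\le t}a_le_{j_l}$, with normalizations $\bar x_t,\bar y_t$. Suppose that for each $\eta>0$, outside a set of iterations of density zero, $i_t$ and $j_t$ are $\eta$-best responses to $\bar y_{t-1}$ and $\bar x_{t-1}$. Then $\limsup_t\Gamma(\bar x_t,\bar y_t)\le\tau(\rho_1\rho_2)$.

*Proof.* Interpolate $X,Y$ linearly and take times $T\to\infty$ attaining the upper limit. By Arzelà–Ascoli, a subsequence of $(X(Ts),Y(Ts))/T$ converges uniformly for $s\in[0,1]$. Denote the Lipschitz limit again by $(X,Y)$. It is nondecreasing and starts at zero, with $|Y'|\in[1,\rho_1]$ and $|X'|\in[1,\rho_2]$ almost everywhere. If row $i$ is not a best response to $Y(s)$, the hypothesis makes $X_i$ constant near $s$. The same holds for columns.

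Let $U=\max_i(AY)_i$ and $V=\min_j(X^{\mathsf T}A)_j$. Take $s\in(0,1)$ at which $X,Y,U,V$ are differentiable. For each best response $i$, the nonnegative function $U-(AY)_i$ vanishes at $s$, so $U'=(AY')_i$. Averaging with weights $X_i'$, and treating $V$ in the same way, gives

$$U'=g\,|Y'|,\qquad V'=g\,|X'|,\qquad g=\frac{X'^{\mathsf T}AY'}{|X'|\,|Y'|}\in[0,1].$$

The limiting gap $U(1)/|Y(1)|-V(1)/|X(1)|$ therefore equals $\int g\,d\mu_1-\int g\,d\mu_2$, where $\mu_1,\mu_2$ are the probability measures with densities proportional to $|Y'|,|X'|$. This is at most $\sup_B(\mu_1(B)-\mu_2(B))$.

The density $d\mu_1/d\mu_2$ varies by a factor of at most $\rho=\rho_1\rho_2$. Hence, if $\mu_2(B)=p$,

$$\mu_1(B)-\mu_2(B)\le\frac{\rho p}{\rho p+1-p}-p.$$

The right side is largest at $p=1/(1+\sqrt\rho)$, where it equals $\tau(\rho)$. ∎

**Proposition 1.** In an identifying proportional game with information ratio $\rho$, self-play from any priors satisfies $\limsup_t\Gamma_t\le\tau(\rho)$ almost surely.

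*Proof.* Write $K_s=c(s)K_{s_0}$ with $c(s)\in[1,\rho_1]$. Let $s_t,j_t$ be the pure strategies played, and let $y^j$ be the realization plan of $j$. Let $\bar y_t$ be the average of $y^{j_1},\dots,y^{j_t}$ with weights $c(s_1),\dots,c(s_t)$.

By the martingale strong law, almost surely $C_o(t)=\sum_{l\le t}P_{s_l}(y^{j_l})(o)+o(t)$. Take any subsequence on which the frequencies of the pairs $(s,j)$ converge, say to $\pi_{sj}$. Then $\bar y_t$ converges to some $\bar y$. Up to additive constants, the function $Q$ of Lemma 1 is

$$-\sum_{s,j}\pi_{sj}K_s(y^j,y)=-\sum_{s,j}\pi_{sj}c(s)K_{s_0}(y^j,y)=\text{const}-\Big(\sum_{s,j}\pi_{sj}c(s)\Big)K_{s_0}(\bar y,y).$$

The last equality holds because $P_{s_0}$ is affine. Since $P_{s_0}$ is injective, $\bar y$ is the only maximizer. Thus $\hat y_t-\bar y_t\to0$, and the same holds for player 2. Now apply Lemma 2 to the normal form. ∎

## 3 Lower bounds

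Both constructions use one cyclic matrix. The idea of a long cycle with geometrically growing phases comes from the general-sum examples of Goldberg, Savani, Sørensen and Ventre [6].

Fix $w\in(0,\frac12)$, $\lambda>1$ and $0<\theta\le w/4$, and put $\gamma=1-2w$. Choose $m$ with

$$(m+1)\lambda^{-m}\le\theta^2,\tag{2}$$

and take indices modulo $n=2m+2$. Row $k$ of the matrix $G$ is as follows.

| column | $k-m,\dots,k-1$ | $k$ | $k+1$ | $k+2,\dots,k+m+1$ |
|---|---|---|---|---|
| payoff | $1-w$ | $1$ | $0$ | $w$ |

For $Z\in\mathbb R^n_{\ge0}$ define

$$E_j(Z)=wZ_j-(1-w)Z_{j+1}-\gamma\sum_{d=2}^{m+1}Z_{j+d}.$$

Then $(GY)_j=(1-w)|Y|+E_j(Y)$ and $(X^{\mathsf T}G)_{j+1}=w|X|-E_j(X)$. Every row and column of $G$ has mean $\frac12$. Direct subtraction gives

$$E_k(Z)-E_{k-1}(Z)=Z_k-wZ_{k-1}-wZ_{k+1}-\gamma Z_{k+m+1}.\tag{3}$$

Call $Z$ *$k$-sorted* if $Z_{k-1}>0$ and $Z_{j+1}\ge\lambda Z_j$ for all $j\notin\{k-1,k\}$. Increasing $Z_{k-1}$ or $Z_k$ preserves this property, and one of these two coordinates is the largest.

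**Lemma 3.** If $Z$ is $k$-sorted, then:

- (a) $\sum_{d=1}^{m+1}Z_{k+d}\le\theta^2Z_{k-1}$;
- (b) $E_j(Z)\le0$ for $j\notin\{k-1,k\}$;
- (c) $\max(E_{k-1}(Z),E_k(Z))\ge\frac{w^2}{4}\max_jZ_j$.

*Proof.* Each term in (a) is at most $\lambda^{-m}Z_{k-1}$, so (2) applies. For (b), $E_j\le wZ_j-(1-w)Z_{j+1}\le0$. For (c), if $Z_k\le\frac w2Z_{k-1}$, then (a) gives $E_{k-1}\ge(\frac w2-\theta^2)Z_{k-1}$. Otherwise $E_k\ge wZ_k-\theta^2Z_{k-1}\ge(\frac{w^2}2-\theta^2)\max_jZ_j$. ∎

Equality in Lemma 2 requires player 1 to gather information quickly while winning and slowly while losing. We show that best responses can produce exactly this pattern.

**Proposition 2.** For every $\rho>1$ and $\varepsilon>0$ there is an identifying proportional game with information ratio $\rho$ and value $v$ with the following property. If all prior parameters equal 2, then with probability at least $1-\varepsilon$:

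1. $\Gamma_t\ge\tau(\rho)-\varepsilon$ for all $t$;
2. the average payoff of player 1 has upper limit at most $v-\tau(\rho)+\varepsilon$.

*Proof.* Let $\beta=\sqrt\rho$, and choose $w\in(\frac1{1+\beta},\frac12)$ with $\gamma\ge\tau(\rho)-\varepsilon$. The decreasing map $\psi(R)=w\beta+w/R$ has $\psi(1)>1$, so its positive fixed point $\mu$ exceeds 1. Put $\lambda=(1+\mu)/2$ and $I=[\lambda,2\mu-\lambda]$. Since $|\psi'|<\frac12$ on $I$, the map $\psi$ sends $I$ into its interior. Take $\theta$ sufficiently small and then $m$ satisfying (2). Constants in $O(\cdot)$ depend only on $\rho$ and $w$.

*The game.* Row $H_k$ is row $k$ of $G$. Row $L_k$ is the same, except that its entries in columns $k$ and $k+1$ are $1-\theta^3$ and $\theta^2$. A *safe* row has all entries $1-w$. The safe row and the uniform mixture of columns show that $v=1-w$.

Player 1 privately picks a row, and player 2 then picks a column. After a row $L_k$, however, chance first ends the hand with payoff 0 with probability $1-1/\rho$; otherwise the hand continues with payoffs multiplied by $\rho$. Both players see the leaf. This game is identifying and proportional, with $\rho_1=\rho$ and $\rho_2=1$.

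With all parameters equal to 2, each model is proportional to one plus the observed counts. We include several identical copies of each action and pool their counts. This lets us start from any positive integer counts. Let $Y$ be player 1's column counts. Let $X^H_k,X^L_k,X_*$ be player 2's counts for $H_k$, $L_k$ and the safe row, and put $X_k=X_k^H+X_k^L$.

*Best responses of player 1.* Against $Y$, row $L_j$ exceeds $H_j$ by $\theta^2(Y_{j+1}-\theta Y_j)$. Suppose $Y$ is $k$-sorted and put $z=Y_k/Y_{k-1}$. By Lemma 3, every best row has index $k-1$ or $k$ and earns more than $1-w$ against the model.

Row $L_k$ is worse than $H_k$ if $z>\theta$, and by (3) it is worse than $H_{k-1}$ if $z\le\theta$. Comparing the other three rows using (3), the best row is

$$H_{k-1}\text{ for }z<\theta,\qquad L_{k-1}\text{ for }\theta<z<\kappa,\qquad H_k\text{ for }z>\kappa.\tag{4}$$

Here $\kappa=w+O(\theta^2)$ does not depend on $Y_k$. At a threshold the two adjacent rows tie.

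*Best responses of player 2.* He picks a column $j+1$ maximizing

$$F_j=E_j(X)-\theta^2X_j^L+\theta^3X_{j+1}^L.$$

Suppose $X$ is $k$-sorted and $X_*\le\theta^2X_{k-1}$. By Lemma 3, he picks column $k$ or $k+1$. Also $\max_jF_j>\gamma X_*$, which says that this column concedes less than $w$ against his model. By (3),

$$F_k-F_{k-1}=X_k-wX_{k-1}+O(\theta^2)\max_jX_j.\tag{5}$$

Each play of $H_k$ increases this difference by 1, and each play of $L_k$ increases it by $1-\theta^2-\theta^3$.

*The cycle.* Say that *stage $k$ begins* if player 1 is about to play $H_k$, both $X$ and $Y$ are $k$-sorted, and

$$X_k,\,X_*\le\theta^2X_{k-1},\qquad wY_{k-1}\le Y_k\le(w+\theta)Y_{k-1},\qquad R:=\frac{X_{k-1}}{\beta Y_{k-1}}\in I.$$

Choose initial counts at which stage 0 begins, with $Y_0>\kappa Y_{-1}$. Scale them to be at least $\theta^{-2}$, so that rounding is absorbed in the error terms. Each stage has two phases.

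In the first phase, (4) and (5) make the players repeat $(H_k,k)$ until player 2 switches to column $k+1$. This happens at $X_k=(w+O(\theta))X_{k-1}$. Every column is observed, so at that time $Y_k=wY_{k-1}+wX_{k-1}+O(\theta)Y_{k-1}$. Hence

$$R':=\beta Y_k/X_{k-1}=\psi(R)+O(\theta)\in I.$$

Since $Y_k/Y_{k-1}=RR'\ge\lambda$, the vector $Y$ is now $(k+1)$-sorted.

In the second phase, player 2 stays with column $k+1$, because $F_k-F_{k-1}$ keeps increasing. By (4), player 1 plays $H_k$ for $O(\theta)Y_k$ iterations and collects $(w+O(\theta))Y_k$ observations with $L_k$. He then turns to $H_{k+1}$.

The waiting times for observations under $L_k$ are independent geometric variables with mean $\rho$ and variance at most $\rho^2$. By Kolmogorov's inequality, their first $Y_k$ partial sums are all within $\theta Y_k$ of their means, except with probability at most $\rho^2/(\theta^2Y_k)$. Outside that event the phase ends with $X_k=wX_{k-1}+\rho wY_k+O(\theta)Y_k$. Hence

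$$R'':=X_k/(\beta Y_k)=\psi(R')+O(\theta)\in I.$$

Since $X_k/X_{k-1}=R'R''\ge\lambda$, the vector $X$ is $(k+1)$-sorted. Lemma 3(a) gives $X_{k+1}\le\theta^2X_k$. By (3) and (4), $wY_k\le Y_{k+1}\le\kappa Y_k+1\le(w+\theta)Y_k$. So stage $k+1$ begins.

The failure probabilities decrease geometrically from stage to stage. For large initial counts their sum is below $\varepsilon$. If no stage fails, then $\Gamma_t>(1-w)-w=\gamma$ at every iteration.

For the payoff claim we use an observation of Monderer, Samet and Sela [7]. Consider the total payoff that player 2's best column concedes against his unnormalized counts. It increases by exactly the expected payoff of the current play, unless his best column changes. Such a change occurs once per stage, hence $o(t)$ times. The total is less than $w$ times the sum of the counts, so the average expected payoff is at most $w+o(1)=v-\gamma+o(1)$. The realized average differs from it by $o(1)$ almost surely. ∎

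In this game the posterior mode with parameters 2 equals the posterior mean with parameters 1. Proposition 2 therefore also applies to the exact Bayesian best response [8] under uniform priors.

One might expect a bound like $\tau(\rho)$ to hold without proportionality, at least when almost every hand is revealed. The next result rules this out.

**Proposition 3.** For every $\varepsilon\in(0,\frac12]$ there is an identifying game with leaf payoffs in $[0,1]$, value at least $1-\varepsilon$, and information ratio at most $1+\varepsilon$, with the following properties.

1. Player 2 always sees the leaf. Player 1 always sees his payoff, and he is shown the leaf with a fixed probability of at least $1-\varepsilon$, independently of both players' actions.
2. For suitable priors with $\alpha_r\ge1$, with probability at least $1-\varepsilon$, we have $\Gamma_t\ge1-\varepsilon$ for all large $t$, and the average payoff of player 1 has upper limit at most $\varepsilon$.

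The construction uses *decoys*, which are actions that player 2 never takes. One rare signal records that player 2's action is close to player 1's on the cycle. A static model can explain these coincidences only by giving weight to decoys. A second rare signal determines which decoy receives that weight, and so controls when player 1 changes rows. It makes him change too late every time.

*Proof.* Let $w=\varepsilon/4$. Choose $b>0$ such that $D=1/(4b)$ is an integer and

$$w\,(w/2-600b)>1200b.\tag{6}$$

Put $\sigma=b/10$, $\lambda=1+b/2$ and $\theta=w/4$, and choose $m\ge D$ satisfying (2).

*The game.* Player 1 privately picks a row of $G$ or a safe row. Player 2 picks either a column of $G$ or the action "decoy", after which he picks a decoy $p\in\mathbb Z_n$. Extend $G$ to a matrix $A$ in which row $i$ earns 1 against decoy $i$ and all other new entries are $1-w$.

Let $W_i=\{i,i+1,i+2\}$. Let $g_{i,i+1}=1$, $g_{ii}=b$, and $g_{ip}=0$ otherwise. For the safe row take $W_i=\emptyset$ and $g_{ip}=0$. After row $i$ and player 2's choice, chance selects one of three endings.

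- *Showdown*, with probability $1-2w$. The payoff is the entry of $A$, and player 1 sees the leaf.
- *Test*, with probability $w$. The payoff is 0. Player 1 hears "yes" if player 2 chose a decoy or a column in $W_i$, and "no" otherwise.
- *Scan*, with probability $w$. The payoff is 0. An alarm rings with probability $\sigma(1-g_{ip})$ if player 2 chose decoy $p$, and never if he chose a column. Player 1 learns only whether it rang.

Player 1 knows which ending occurred, and player 2 sees the leaf. The normal form is $(1-2w)A$, with value $(1-2w)(1-w)\ge1-\varepsilon$. By the data processing inequality, each $K_s$ of player 1 lies between $1-2w$ and 1 times the divergence between the two distributions over columns and decoys. So the game is identifying, $\rho_1\le1/(1-2w)\le1+\varepsilon$, and $\rho_2=1$.

Player 1's prior has parameter $M+1$ on the sequence "decoy" and 1 on all other sequences. The constant $M$ is chosen last. Player 2's prior has all parameters 2. Against his model the average column of $G$ concedes less than $1-w$ in $A$, so he never plays a decoy and no alarm ever rings. Let $X_i$ count the iterations in which row $i$ was played, and let $N_i$ count those that ended in a scan.

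*Step 1: a deterministic clock.* Define

$$S_p=\sum_iN_ig_{ip}=N_{p-1}+bN_p,\qquad \mathcal R(N)=\{p:S_p\ge(1-\sigma)\max_qS_q\}.$$

Call $N$ *admissible* if it arises from a unit vector by repeatedly adding 1 to a coordinate in the current set $\mathcal R(N)$.

Suppose $N$ is $k$-sorted. For $j\notin\{k-1,k,k+1\}$ we have $S_j\le S_{j+1}/\lambda$. Since $1/\lambda<1-\sigma$,

$$\mathcal R(N)\subseteq\{k-1,k,k+1\}.$$

If $k+1\in\mathcal R(N)$, then $N_k+bN_{k+1}\ge(1-\sigma)(N_{k-1}+bN_k)$. Lemma 3(a) gives $N_{k+1}\le N_{k-1}/10$, so

$$N_k\ge\frac{1-0.2b}{1-0.9b}N_{k-1}\ge\lambda N_{k-1},$$

and $N$ is also $(k+1)$-sorted. Thus, for each $i\in\mathcal R(N)$, we can choose $k$ such that $N$ is $k$-sorted and $i\in\{k-1,k\}$. Increasing $N_i$ then preserves sortedness. Unit vectors are sorted, so all admissible vectors are.

When $N_j$ is increased we have $S_j\ge(1-\sigma)S_{j+1}\ge(1-\sigma)N_j$. Hence every admissible vector satisfies $N_{j-1}\ge(1-2b)(N_j-1)$ for all $j$. In particular, $N_k\le3N_{k-1}$ when $N$ is $k$-sorted. Iterating the inequality gives $N_{j-d}\ge N_j/2-D$ for $0\le d<D$. Summing over $d$ yields

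$$\max_jN_j\le8b|N|+2D.\tag{7}$$

*Step 2: player 2 follows the clock.* Fix a small $\xi\in(0,bw]$. By Azuma's inequality there is a $T$, independent of $M$, such that with probability at least $1-\varepsilon$ the following holds for all $t\ge T$:

$$|N-wX|\le\xi t,\quad\text{and at least }wt/2\text{ tests have occurred.}$$

We work on this event. It implies $wt/2\le|N|\le2wt$ for $t\ge T$.

Suppose that $t\ge T$, the safe row has not been played, and $N$ is admissible and $k$-sorted. Then $N_{k-1}\ge|N|/(3n)\ge wt/(6n)$. Also $|E_j(N)-wE_j(X)|\le\xi t$ for all $j$. Choose $\xi$ small and then $T$ large, and apply Lemma 3 to $N$. Parts (b) and (c) show that $\max_jE_j(X)$ is at least a fixed positive multiple of $t$ and is attained only in $\{k-1,k\}$. Part (a) gives $X_{k+1},X_{k+m+1}\le wX_{k-1}$. Player 2's prior adds the same constant to every column of $G$. Together with (3), this proves:

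> (P) Player 2 chooses column $k$ or $k+1$, and this column concedes less than $w$ in $A$ against his model. He chooses column $k$ only if $X_k\le2wX_{k-1}$.

*Step 3: player 1 obeys the clock.* We prove three statements together by induction on the iteration:

- (i) player 1 does not play the safe row;
- (ii) once $N\ne0$, he plays a row in $\mathcal R(N)$;
- (iii) after iteration $T$, player 2's column lies in $W_i$, where $i$ is player 1's row.

Assume they hold through iteration $t$, so that $N$ is zero or admissible. Write player 1's model as column probabilities $y_j$ and decoy probabilities $z_p$, and put $\phi=\sum_pz_p$. Up to a constant, objective (1) is $M\log\phi$ plus the logarithm of one linear form for each iteration.

| observation with row $i$ | linear form |
|---|---|
| showdown with column $j$ | $y_j$ |
| test, "yes" | $y(W_i)+\phi$ |
| test, "no" | $y(\mathbb Z_n\setminus W_i)$ |
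| scan, no alarm | $q_i=\sum_jy_j+\sum_p(1-\sigma+\sigma g_{ip})z_p$ |

These forms are homogeneous. So at any maximizer on the simplex, every partial derivative is at most $t+M$, with equality at positive coordinates. We draw three consequences.

First, the derivative in $z_p$ depends on $p$ only through $\sigma\sum_iN_ig_{ip}/q_i$. Since $q_i\in[1-\sigma,1]$,

$$z_p>0\ \Longrightarrow\ p\in\mathcal R(N).\tag{8}$$

Second, let $B$ be a set of columns. Multiply the derivative in $y_j$ by $y_j$ and sum over $j\in B$. This expresses $(t+M)y(B)$ as the sum, over all iterations, of the share of the linear form contributed by $B$. For large $M$, the scans contribute at most $|N|\,y(B)/(1-\sigma)\le(t+M)y(B)/2$. Every other iteration contributes at most 1. By (iii), such an iteration after $T$ contributes nothing unless its set $W_i$ meets $B$. Hence $|y|\le2T/M$ if $t<T$, and in general

$$y(B)\le\frac{2}{t+M}\Big(T+\sum_{i:\,W_i\cap B\ne\emptyset}X_i\Big).$$

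Suppose $N\neq0$. Let $B$ be a single column, or the set $\{p+1,\dots,p+m+1\}$ for some $p\in\mathcal R(N)$. By Step 1 and Lemma 3(a), the rows in the last sum have total $N$-count at most $5\max_jN_j$. For $t\ge T$, (7) then bounds their total $X$-count by $81bt+10D/w$. So for large $M$, whether or not $t\ge T$, these sets satisfy

$$y(B)\le200b.\tag{9}$$

Third, there have been at least $wt/2-T$ "yes" answers. By (9), the derivative in any $z_p$ is at least $(M+wt/2-T)/(\phi+600b)$. It is at most $t+M$, so for $M\ge2T$,

$$\phi\ge w/2-600b.\tag{10}$$

Against the model, row $i$ earns $1-w+E_i(y)+wz_i$ in $A$. By (8), some $p\in\mathcal R(N)$ has $z_p\ge\phi/3$. By (6), (9) and (10), row $p$ exceeds $1-w$ by at least $w\phi/3-200b>200b$. A row $i\notin\mathcal R(N)$ exceeds $1-w$ by at most $wy_i\le200b$, and the safe row earns exactly $1-w$. This proves (i) and (ii) at iteration $t+1$ when $N\ne0$.

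If $N=0$, then $t<T$ and $|y|\le2T/M$. Some row exceeds $1-w$ by at least $w(1-|y|)/n-|y|$, which is positive for large $M$. So (i) holds in this case too.

Finally, let $t\ge T$ and let $i$ be the row chosen. By Step 1, choose $k$ such that $N$ is $k$-sorted and $i\in\{k-1,k\}$. Then (P) gives (iii), completing the induction.

*Step 4: gap and payoff.* For $t\ge T$, player 1's best row earns more than $1-w$ in $A$ against his model, and player 2's best column concedes less than $w$ against his. Hence $\Gamma_t>(1-2w)^2\ge1-\varepsilon$.

After iteration $T$, row $i$ meets only columns $i$, $i+1$ and $i+2$, with entries $1$, $0$ and $w$. By (P), it meets column $i$ only while $X_i\le2wX_{i-1}$. Each such meeting increases $X_i$, so there are at most $2wX_{i-1}(t)+1$ of them by time $t$. The expected payoffs of the first $t$ plays therefore sum to at most $3wt+n+T$. The realized sum differs by $o(t)$ almost surely. ∎

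The failure in Proposition 3 occurs with an accurate model. The share identity in Step 3 shows that $(t+M)y_j$ is at least the number of showdowns with column $j$. Player 1's model is therefore within $2w+o(1)$, in total variation, of his opponent's true average strategy.

Moreover, if he ignored the results of tests and scans, the information ratio would be 1, and Proposition 1 would give $\Gamma_t\to0$. The whole gap comes from a small amount of extra data, processed with the likelihood that is correct for a static opponent.

Propositions 1–3 together answer our question.

**Corollary 1.** Consider all identifying games with information ratio at most $\rho<\infty$, and all priors with $\alpha_r\ge1$. The least constant that bounds $\limsup_t\Gamma_t$ almost surely is $0$ if $\rho=1$ and $1$ if $\rho>1$. Among proportional games it is $\tau(\rho)$.

## 4 Algorithm

Discarding partly observed hands is not a general remedy. In poker, for example, the hands that reach showdown are a biased sample [9]. We can instead use the standard device of importance weighting [10, 11].

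Let $x^0$ be the realization plan that randomizes uniformly at every information set. At iteration $t$, *weighted FMAP* does the following.

1. With probability $t^{-1/2}$, draw a pure strategy according to $x^0$. Otherwise play a best response to the current model. Let $x^t$ be the realization plan of this mixture.
2. On observing $o$, with own action sequence $r$, add $x^0_r/x^t_r$ to $C_o$.
3. Maximize (1) with these counts.

The last step is the same convex program as in FMAP. The guarantee needs only the identifiability assumption of [1], that $y\mapsto(P_s(y))_s$ is injective.

**Proposition 4.** Under this assumption, the weighted FMAP model differs from the opponent's average realization plan by $o(1)$ almost surely, even if the opponent adapts to past play. In particular, it is consistent against static opponents. If both players satisfy the assumption and use weighted FMAP, then $\Gamma_t\to0$ almost surely.

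*Proof.* Condition on the past and on the opponent's current plan $y^t$. The increment of $C_o$ has mean $x_r^0L_o(y^t)$, which is the probability $P^0(y^t)(o)$ of observing $o$ under $x^0$. The increment is at most $\sqrt t$, so its second moment is at most $\sqrt t$. Since $\sum_t\sqrt t/t^2<\infty$, the martingale strong law gives $C(t)/t-P^0(\bar y_t)\to0$, where $\bar y_t$ is the unweighted average.

Along a subsequence with $\bar y_t\to\bar y$, the function $Q$ of Lemma 1 is a constant minus $D_{\mathrm{KL}}(P^0(\bar y)\,\|\,P^0(y))$. The distribution $P^0(y)$ determines every $L_o(y)$, and hence $y$. So $\bar y$ is the only maximizer, and $\hat y_t-\bar y_t\to0$.

In self-play, take $y^t$ to be the plan of the pure strategy drawn. The exploring iterations have density zero almost surely, so Lemma 2 applies with all weights equal to 1. ∎

## 5 Related research

The guarantees for FMAP in [1], and those of Nguyen, Seo and Wang [12] for faster estimators, concern a fixed opponent. In self-play that assumption is false, and the data depend on the learner's own actions. Our setting is thus a form of learning with a misspecified model, which Esponda, Pouzo and Yamamoto [13] study for a single agent.

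The closest work on the dynamics gives sufficient conditions for perturbed fictitious play to converge. Leslie and Collins [14] allow vanishing errors, and Heinrich, Lanctot and Silver [15] apply their framework to extensive-form games. The unweighted case of Lemma 2, and with it the last step of Proposition 4, belongs to this line of work. Swenson, Kar, Xavier and Leslie [16] treat asynchronous updates, and Sayin and Cetiner [17] treat player-dependent learning rates in stochastic games. Corollary 1 determines the worst case when the distortion persists and depends on the learner's action.

In zero-sum games, ordinary fictitious play can converge very slowly [18, 19], but its limiting gap is zero. In general-sum games it can cycle [20], and its worst-case approximation error tends to $\frac12$ in large games [21, 6]. Proposition 2 gives an exact constant of this kind for zero-sum games, where the error comes entirely from how play is observed.

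## 6 Conclusion

We determined the worst-case limiting duality gap of FMAP in self-play. It equals $(\sqrt\rho-1)/(\sqrt\rho+1)$ when a player's strategy changes only how much he learns. When it can also change what he learns about, an arbitrarily small dependence permits the largest possible gap. Consistency, and even an accurate estimate of the opponent's average strategy, thus give no payoff guarantee against another learner. Weighting the likelihood restores convergence to equilibrium and keeps the optimization convex.

Our lower bounds use particular priors, and their games grow as $\varepsilon$ decreases. We have not determined the worst gap for games of a given size, or whether the failure can occur almost surely from every prior. The behavior of unweighted FMAP in self-play in standard poker games also remains open.
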